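\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\E}{\textnormal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\GY}{\mathscr{G}_Y}
\newcommand{\GM}{\mathscr{G}_M}
\newcommand{\GYC}{\mathscr{G}_Y^{\CC}}
\newcommand{\GMC}{\mathscr{G}_M^{\CC}}
\newcommand{\Alg}{\mathscr{A}}
\newcommand{\Sloc}{\mathscr{S}_{\mathrm{loc}}}
\newcommand{\Spol}{\mathscr{S}_{\mathrm{pol}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\var}{\operatorname{var}}

\title{Nonparametric Mediation Analysis with Multiple Treatments\\ and Latent Confounders: A Sharp Order Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
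\maketitle

\begin{abstract}
Multiple treatments can overcome latent mediator--outcome confounding when the outcome depends on them through a smaller function space than the mediator does. Li, Liu, Geng and Murray (2020) showed this for a mediator with a constant linear effect. In this article, we allow $p$ mediators whose effects, and whose interactions with the treatments, are of unknown form. Let $k$ be the difference between the dimensions of the two spaces. The linear model needs $k\ge p$. If the mediator errors have full support and are independent of the treatments, the same inequality identifies every response surface of polynomial growth, for almost every mediator regression, except in one explicit boundary case. We determine exactly when the growth restriction can be dropped; $k>p$ always suffices. With normal errors and $k>p$, natural effects are estimable at the root-$n$ rate without smoothness assumptions, whereas at $k=p$ no polynomial rate need be attainable. We also give a necessary and sufficient condition for identification under mean independence alone, which shows that no nonparametric result is possible there.
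\end{abstract}

\section{Introduction}

Random assignment identifies the total effect of a treatment, but it does not say how much of that effect passes through a given intermediate variable. Mediation analysis answers this question with natural direct and indirect effects \citep{robins1992,pearl2001}. Their usual identification rests on sequential ignorability \citep{imai2010}. That assumption fails when an unrecorded variable affects both the mediator and the outcome, and randomizing the treatment offers no protection against such a variable.

\citet{li2020} proposed a remedy for studies with several discrete treatments $Z$. In their model the mediator $M$ has regression function $g_M(Z)$, and the outcome has systematic part $g_Y(Z)+\beta M$. Their Theorem 1 identifies $\beta$ and $g_Y$ when $g_Y$ is known to lie in a proper subspace $\GY$ of a finite-dimensional space $\GM$ containing $g_M$. The proof uses $g_M\notin\GY$, so the theorem holds for almost every $g_M\in\GM$. Its main limitation is the term $\beta M$: the mediator must act linearly, and with the same slope under every treatment.

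Related approaches also describe the effect of the mediator by finitely many parameters. Some use treatment--covariate interactions as instruments \citep{tenhave2007,small2012,zheng2015}. Others use heteroscedasticity \citep{lewbel2012,fulcher2019,sun2023,wick2023}, nonlinearity of the first stage \citep{gao2023}, a factor structure among mediators \citep{shuai2023}, or shifts in the distribution of the first-stage error \citep{tian2026}.

Nonparametric results generally call for additional variables, such as proxies \citep{dukes2023} or variables excluded from the outcome equation \citep{bruneel2024}. Closest to our work is the control function approach. \citet{newey1999} identify a nonparametric equation from continuous excluded instruments. \citet{dhf2015} and \citet{torgovitsky2015} show that discrete excluded instruments can suffice, even with nonseparable errors. \citet{chu2001} study which additive direct effects can be told apart from exclusion, and \citet{dhs2024} relax exclusion when the first-stage distribution functions cross.

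In this article, we replace $g_Y(z)+\beta m$ by a surface $g(z,m)$, $m\in\R^p$, whose only structural restriction is that $g(\cdot,m)\in\GY$ for each $m$. Every coefficient of the outcome model thus becomes an unknown function of all the mediators. There are finitely many treatment arms, no variable need be excluded, and the mediator distributions in different arms are translates of one another. Our main result, Theorem~\ref{thm:main}, decides whether $g$ is identifiable for almost every $g_M$, for every $p$ and every pair of spaces $\GY\subset\GM$ containing the constants. Apart from one boundary case, the order condition of the linear model is enough. To our knowledge, identification in this model has not been established before, even for $p=1$. Theorem~\ref{thm:fixed} gives an exact criterion for a given $g_M$, and Theorem~\ref{thm:rate} gives rates of estimation. These three results assume that the mediator errors are independent of the treatments, which is more than the mean independence used by \citet{li2020}. Theorem~\ref{thm:mean} sharpens their theorem to a necessary and sufficient condition in their own model, and shows that some such strengthening is unavoidable.

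\section{Preliminaries}

\subsection{Observed random variables}

We observe treatments $Z=(Z_1,\ldots,Z_J)$, mediators $M\in\R^p$ and an outcome $Y\in\R$. The vector $Z$ takes values in a set $\cZ$ of $K$ arms, each of positive probability. Functions on $\cZ$ are identified with vectors of length $K$, and their products, reciprocals and exponentials are taken entrywise. For a real linear space $\mathscr{G}$ we write $\mathscr{G}^{\CC}=\mathscr{G}+i\mathscr{G}$. The symbol $|\cdot|$ is the Euclidean norm, $\delta_x$ is the point mass at $x$, and $C$ is a constant that may change from line to line.

\subsection{Potential outcomes and assumptions}

Write $M(z)$ for the mediator under treatment $z$, and $Y(z,m)$ for the outcome when treatment and mediator are set to $z$ and $m$. We assume no interference and consistency, so that $M=M(Z)$ and $Y=Y(Z,M)$. A latent variable $U\in\R^p$ may affect both $M$ and $Y$. The treatments may be dependent among themselves, but $Z$ is independent of $U$ and the potential outcomes jointly.

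\subsection{Definitions of direct and indirect effects}

For two arms $z$ and $z^*$, let
\[
\theta(z,z^*)=\E\{Y(z,M(z^*))\}.
\]
The natural direct effect is $\theta(z,z)-\theta(z^*,z)$, and the natural indirect effect is $\theta(z^*,z)-\theta(z^*,z^*)$. When $z$ and $z^*$ differ in one coordinate, these are the conditional effects of \citet{li2020}. Their average effects follow by averaging over the other coordinates. It therefore suffices to study $\theta$.

\section{Methods}

We first set out the models. We then study identification under mean independence and under independence, and finally turn to estimation.

\subsection{Causal models}

Consider the models
\begin{equation}\label{eq:causal}
M(z)=g_M(z)+U+\epsilon(z),\qquad Y(z,m)=g(z,m)+h(U)+\eta(z,m),
\end{equation}
where $g_M$, $g$ and $h$ are unknown Borel functions. We assume that $\E(U)=0$, $\E\{h(U)\}=0$, $\E\{\epsilon(z)\mid U\}=0$ and $\E\{\eta(z,M(z^*))\mid U,\epsilon(z^*)\}=0$, and that $g(z,M(z^*))$ is integrable, for all $z$ and $z^*$. Then
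\begin{equation}\label{eq:theta}
\theta(z,z^*)=\E\{g(z,M)\mid Z=z^*\}.
\end{equation}
Hence identification of the \emph{response surface} $g$ gives all the natural effects. We call $g(z,m)=g_Y(z)+\beta^\top m$, with $g_Y\in\GY$, the \emph{linear model}.

\subsection{SEMs for observed variables}

Write $\tau=g_M=(\tau_1,\ldots,\tau_p)$. By consistency and ignorability of $Z$, the observed variables satisfy the structural equation model (SEM)
\begin{equation}\label{eq:sem}
M=\tau(Z)+U+\epsilon,\qquad Y=g(Z,M)+h(U)+\eta,
\end{equation}
with the same functions as in \eqref{eq:causal}. Here $U$ is independent of $Z$, both $U$ and $h(U)$ have mean zero, $\E(\epsilon\mid Z,U)=0$, and $\E(\eta\mid Z,M,U)=0$. Since $\tau(Z)=\E(M\mid Z)$, the residual $V=M-\tau(Z)=U+\epsilon$ is observable.

Fix the law of $(Z,M)$ and a class of surfaces. A parameter is \emph{identifiable} if it takes the same value in any two SEMs that have their surfaces in the class, produce this law of $(Z,M)$, and share a law of $(Z,M,Y)$. Surfaces that agree almost surely are regarded as equal.

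\subsection{Identification under mean independence}

We first determine what \eqref{eq:sem} can identify by itself.

\begin{theorem}\label{thm:mean}
Suppose that $\E|M|^4<\infty$ and that $\var(M\mid Z=z)$ is nonsingular for every $z$. Let $\mathscr{S}$ be a linear space of surfaces $f$ with $\E\{f(Z,M)^4\}<\infty$, and consider SEMs \eqref{eq:sem} with $g\in\mathscr{S}$ and square-integrable terms. Then $g$ is identifiable if and only if $f=0$ is the only member of $\mathscr{S}$ for which
\begin{equation}\label{eq:moments}
\E\{f(Z,M)\mid Z\}=0\quad\text{and}\quad \E\{f(Z,M)V\mid Z\}\ \text{is constant}.
\end{equation}
\end{theorem}

\begin{proof}
In any such SEM, $\E\{Y-g(Z,M)\mid Z\}=0$ and $\E[\{Y-g(Z,M)\}V\mid Z]=\E\{h(U)U\}$. The difference of two observationally equivalent surfaces therefore satisfies \eqref{eq:moments}. This proves sufficiency.

For necessity, let $f\ne0$ satisfy \eqref{eq:moments}, and write the constant as $\kappa e$ with $\kappa\ge0$ and $e$ a unit vector. We construct a confounder for which $\E\{h(U)\mid Z,M\}=f(Z,M)$.

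Let $\pi_z$ be the law of $V$ in arm $z$, and put $f_z(v)=f(z,\tau(z)+v)$. Truncating $v$ at a high level, centering, and applying a linear map gives a bounded $b_z:\R^p\to\R^p$ with $\int b_z\,d\pi_z=0$ and $\int v\,b_z(v)^\top d\pi_z=I_p$. For each $x\in\R^p$, the signed measure
\[
\Delta_z(x)=(1+|x|)^{-1}\{\delta_x-(1+b_z^\top x)\pi_z\}
\]
has mass zero and first moment zero. Take $X_z\sim\pi_z$ and $B_z\sim\text{Bernoulli}(1/2)$ for $z\in\cZ$, and a symmetric random sign $\xi$, all independent of each other and of $Z$. Let $\iota$ be a Borel injection of the range of $(X,B)=(X_z,B_z)_{z\in\cZ}$ into $(1,2)$. For $\gamma>0$ set
\[
U=\gamma\,\xi\,\iota(X,B)\,e,\qquad
\Pi_z=(1+b_z^\top U)\pi_z+\gamma\big[B_z\Delta_z(X_z)-\tfrac12\E\{\Delta_z(X_z)\}\big].
\]
Apart from a nonnegative point mass, $\Pi_z$ has density $1+O(\gamma)$ with respect to $\pi_z$, uniformly. For small $\gamma$ it is thus a random probability measure. Its first moment is $U$, and $\E(\Pi_z)=\pi_z$. Given $(\xi,X,B)$ and $Z=z$, draw $V$ from $\Pi_z$, and put $M=\tau(Z)+V$ and $\epsilon=V-U$. Then $(Z,M)$ has the prescribed law and $\E(\epsilon\mid Z,U)=0$.

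Since $U$ determines $(X,B)$, there is a Borel function $h$ with
\[
h(U)=\frac2\gamma\sum_{z}(2B_z-1)(1+|X_z|)f_z(X_z)+\frac{\kappa\,e^\top U}{\E|U|^2}.
\]
This variable has mean zero and, by the fourth-moment assumptions, finite variance. Independence and \eqref{eq:moments} give
\[
\E\{h(U)U\}=\kappa e,\qquad \E\{h(U)\,\gamma B_z\Delta_z(X_z)\}=(f_z-\kappa\,b_z^\top e)\pi_z .
\]
Hence $\E\{h(U)\Pi_z\}=f_z\pi_z$, which says that $\E\{h(U)\mid Z,M\}=f(Z,M)$.

Now let $Y=h(U)$. This is an SEM with surface $0$ and $\eta=0$. It is also an SEM with surface $f$, confounder $0$, mediator error $V$ and outcome error $Y-f(Z,M)$.
\end{proof}

In the linear model with $p=1$, the first equation of \eqref{eq:moments} forces $f(Z,M)=bV$ with $b\tau\in\GY$. So $\beta$ and $g_Y$ are identifiable exactly when $g_M\notin\GY$ or $\var(M\mid Z)$ is nonconstant. Sufficiency of the first alternative is the theorem of \citet{li2020}. Sufficiency of the second is the heteroscedasticity argument of \citet{lewbel2012} and \citet{fulcher2019}. Theorem~\ref{thm:mean} shows that no other property of the law of $(Z,M)$ can guarantee identification.

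Moreover, \eqref{eq:moments} consists of $K+(K-1)p$ linear equations. No linear class of larger dimension is identifiable under mean independence alone.

\subsection{Identification of the response surface}

To identify an infinite-dimensional class, we use the following two conditions.

\begin{condition}\label{cond:spaces}
There are linear spaces $\GY\subset\GM\subset\R^{\cZ}$, with $\GY$ known and containing the constants, such that $\tau_1,\ldots,\tau_p\in\GM$ and $g(\cdot,m)\in\GY$ for every $m\in\R^p$.
\end{condition}

\begin{condition}\label{cond:indep}
The pair $(U,\epsilon)$ is independent of $Z$, and $V$ has a density that is positive almost everywhere on $\R^p$.
\end{condition}

Put $L=\dim\GM$, $L_1=\dim\GY$ and $k=L-L_1$. The condition of \citet{li2020} is $k\ge1$. If $\phi_1,\ldots,\phi_{L_1}$ is a basis of $\GY$, Condition~\ref{cond:spaces} says that
\[
g(z,m)=\sum_{l=1}^{L_1}\phi_l(z)f_l(m)
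\]
for unknown functions $f_l$. Let $\Sloc$ be the class of such surfaces with locally integrable $f_l$, and $\Spol$ the subclass in which each $|f_l|$ is bounded by some polynomial. Both classes contain the linear model. The support requirement in Condition~\ref{cond:indep} is the usual positivity assumption of mediation analysis. Both conditions are in force from now on.

Let $\lambda(v)=\E\{h(U)\mid V=v\}$. As in \citet{newey1999},
\begin{equation}\label{eq:cf}
\mu_z(m):=\E(Y\mid Z=z,M=m)=g(z,m)+\lambda(m-\tau(z))
\end{equation}
for almost every $m$. Let $P$ be the orthogonal projection matrix of $\R^{\cZ}$ with kernel $\GY$. For a function $\ell$ on $\R^p$ and for $s\in\CC^p$, define
\[
\cD\ell(m)=P\{\ell(m-\tau(z))\}_{z\in\cZ},\qquad s\cdot\tau=\sum_{j=1}^p s_j\tau_j,\qquad \Phi(s)=Pe^{s\cdot\tau}.
\]
Thus $\Phi(s)=0$ means that $e^{s\cdot\tau}\in\GYC$.

If two SEMs give the same observed law, then by \eqref{eq:cf} their surfaces differ by $\ell(m-\tau(z))$, where
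\begin{equation}\label{eq:null}
\cD\ell=0\quad\text{almost everywhere},\qquad \E\{\ell(V)\}=0 .
\end{equation}
The function $\ell$ inherits local integrability or polynomial growth from the surfaces.

Conversely, let $\ell$ be continuous with $\cD\ell=0$, and suppose that $\ell(x+V)$ is integrable for all $x$. Put $\ell_0=\ell-\E\{\ell(V)\}$. Any SEM can be rewritten with confounder $V$, mediator error $0$, surface $g(z,m)+\ell_0(m-\tau(z))$, confounding function $\lambda-\ell_0$, and outcome error $Y-\mu_Z(M)$. So a nonconstant $\ell$ of this kind destroys identifiability. Two families of solutions are
\begin{equation}\label{eq:families}
\ell(v)=b^\top v\ \ \text{when } b\cdot\tau\in\GY,\qquad
\ell(v)=\re(\kappa e^{-s^\top v})\ \ \text{when }\Phi(s)=0,\ \kappa\in\CC .
\end{equation}
By \eqref{eq:theta}, the second changes $\theta(z,z^*)$ by
\begin{equation}\label{eq:change}
\re\Big[\kappa\big(e^{s^\top\{\tau(z)-\tau(z^*)\}}-1\big)\,\E(e^{-s^\top V})\Big].
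\end{equation}

We say that the \emph{rank condition} holds if $P\tau_1,\ldots,P\tau_p$ are linearly independent. By the first family in \eqref{eq:families}, it is necessary even in the linear model. Call $t\in\R^p$ \emph{resonant} if $\Phi(it)=0$, that is, if $\cos(t\cdot\tau)$ and $\sin(t\cdot\tau)$ both belong to $\GY$.

\begin{theorem}\label{thm:fixed}
Assume Conditions~\ref{cond:spaces} and~\ref{cond:indep}, and let $g$ range over $\Spol$.
\begin{enumerate}
\item[(a)] The surface $g$ is identifiable if and only if the rank condition holds and $0$ is the only resonant point.
\item[(b)] Under the rank condition, all $\theta(z,z^*)$ are identifiable if $e^{it\cdot\tau}$ is constant on $\cZ$ for every resonant $t$. The converse holds when the characteristic function of $V$ has no zeros.
\end{enumerate}
\end{theorem}

\begin{proof}
Necessity in both parts follows from \eqref{eq:families} and \eqref{eq:change}.

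For sufficiency, let $\ell$ have polynomial growth and satisfy \eqref{eq:null}. Its Fourier transform $\hat\ell$, taken with kernel $e^{it^\top v}$, is a tempered distribution, and $\Phi(it)\hat\ell=0$. Thus $\hat\ell$ vanishes near every nonresonant point. Let $t_0$ be resonant. In both parts $e^{it_0\cdot\tau}$ is a constant $c\ne0$, so
\[
\Phi(it)=c\,\Phi(i(t-t_0))=A(t)(t-t_0),
\]
where $A$ is a smooth $K\times p$ matrix and $A(t_0)=ic\,(P\tau_1,\ldots,P\tau_p)$. By the rank condition, $A$ has a smooth left inverse near $t_0$. Every coordinate of $t-t_0$ therefore annihilates $\hat\ell$ there, and $\hat\ell$ is locally a multiple of $\delta_{t_0}$.

In part (a), $\ell$ is consequently constant, and hence zero. In part (b), $(e^{it^\top\tau(z)}-e^{it^\top\tau(z^*)})\hat\ell$ vanishes near every point. So $\ell(\cdot-\tau(z))=\ell(\cdot-\tau(z^*))$, and the change in \eqref{eq:theta} is $\E\{\ell(V)\}=0$.
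\end{proof}

\subsection{The order condition}

We now ask which pairs of spaces give identification. Let $\Alg$ be the linear span of all finite products of members of $\GY$. It consists of the functions that are constant on each block of arms not separated by $\GY$. In particular, $\Alg=\R^{\cZ}$ if $\GY$ contains every treatment $z_j$. The equality $\GY=\Alg$ means that the outcome model is a pure exclusion restriction: it says only that certain arms share a response to the mediators.

Below, ``almost every $\tau$'' refers to Lebesgue measure on $\GM^p$. The exceptional sets do not depend on $g$, $h$ or the laws of the errors.

\begin{theorem}\label{thm:main}
Assume Conditions~\ref{cond:spaces} and~\ref{cond:indep}.
\begin{enumerate}
\item[(a)] If $k<p$, then $g$ is not identifiable for any $\tau$, even in the linear model.
\item[(b)] If $k>p$, or if $k=p$ and $\Alg\not\subset\GM$, then $g$ is identifiable in $\Sloc$ for almost every $\tau$.
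\item[(c)] If $k=p$ and $\GY\ne\Alg\subset\GM$, then $g$ is identifiable in $\Spol$ for almost every $\tau$. If $|V|$ has a finite exponential moment, then for every $\tau$ and every $a>0$ it is not identifiable among surfaces of growth $O(e^{a|m|})$.
\item[(d)] Let $k=p$ and $\GY=\Alg$. If $\GM\setminus\GY$ contains an integer-valued function, then $g$ is not identifiable in $\Spol$ for any $\tau$. Otherwise it is identifiable in $\Sloc$ whenever the rank condition holds.
\end{enumerate}
\end{theorem}

The four cases are exhaustive. For one mediator, the condition $k\ge1$ of \citet{li2020} thus identifies the whole surface in $\Spol$ for almost every $\tau$, unless $k=1$ and the first alternative of (d) holds.

The proof uses three lemmas. The first excludes exponential solutions of $\cD\ell=0$. This is not enough for part (b), because in several variables a system of convolution equations can have nonzero solutions but no exponential ones \citep{gurevich1975}. The second lemma therefore bounds $\Phi$ from below, and the third turns that bound into an inversion formula. Passing from a lower bound to a Bezout identity is the classical route to multichannel deconvolution \citep{hormander1967,casey1994}. The role of Diophantine conditions for two shifts on the line goes back to \citet{petersen1978}.

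\begin{lemma}\label{lem:zeros}
\textup{(i)} In case (b), fix $u\in\CC^{\cZ}$ with no zero entry. For almost every $\tau$, no $s\in\CC^p\setminus\{0\}$ satisfies $ue^{s\cdot\tau}\in\GYC$.

\textup{(ii)} In case (c), for almost every $\tau$, no $s\in i\R^p\setminus\{0\}$ satisfies $e^{s\cdot\tau}\in\GYC$.
\end{lemma}

\begin{proof}
Put $u=1$ in part (ii). In either part, the solutions $(\tau,s)$ form a real-analytic set, which is a countable union of real-analytic manifolds. Suppose that its projection on $\tau$ is not null. By Sard's theorem, the projection of one of these manifolds is a submersion at some point. Hence there is a real-analytic solution $s(\tau)$ on an open ball $O\subset\GM^p$. After relabeling the mediators and shrinking $O$, we have $s_1(\tau)\ne0$ on $O$.

Put $\sigma(\tau)=s(\tau)\cdot\tau$ and $y(\tau)=ue^{\sigma(\tau)}$. Let $T=T(\tau)\subset\GMC$ be the complex span of the first partial derivatives of $\sigma$. Differentiating $y\in\GYC$ gives $yT\subset\GYC$. The derivative of $\sigma$ as $\tau_1$ moves in the direction $f\in\GM$ is $s_1f$ plus a linear combination of $\tau_1,\ldots,\tau_p$. So $T$ and these $p$ vectors span $\GMC$, and
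\[
L-p\le\dim T\le L_1 .
\]
This is impossible if $k>p$. If $k=p$, it gives
\begin{equation}\label{eq:tangent}
yT=\GYC\quad\text{throughout } O .
\end{equation}

(i) Since $1\in\GY$, \eqref{eq:tangent} gives $1/y\in T\subset\GMC$. Extend $y$ holomorphically to a small complex ball around a point of $O$. The relations $y\in\GYC$ and $1/y\in\GMC$ persist. By \eqref{eq:tangent} the differential of the extension maps onto $\GYC$, so its image contains an open subset of $\GYC$. The relation $1/y\in\GMC$ is a system of rational identities in $y$. It therefore holds for every $y\in\GYC$ with no zero entry. Take $y=1-xf$ with $f\in\GY$, and expand in the small scalar $x$. We find that all powers of $f$ lie in $\GM$. By polarization $\Alg\subset\GM$, a contradiction.

(ii) Now $\sigma$ is purely imaginary, so $\overline T=T$ and $\bar y=1/y$. Conjugating \eqref{eq:tangent} gives $T=y\GYC$, and hence $y^2\GYC=\GYC$. Consider the linear space
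\[
\mathscr{B}=\{b\in\CC^{\cZ}: b\,\GYC\subset\GYC\}.
\]
It is contained in $\GYC$, because $1\in\GY$. It contains $y(\tau)^2$ for every $\tau\in O$, so differentiation shows that it contains $y^2T$, which has dimension $L_1$. Thus $\mathscr{B}=\GYC$. This means that $\GY$ is closed under multiplication, contradicting $\GY\ne\Alg$.
\end{proof}

For $s\in\CC^p$, put $w(s)=|\re s|+\log(2+|s|^2)$. This function is Lipschitz, plurisubharmonic and at least $\log 2$.

\begin{lemma}\label{lem:lower}
In case (b), almost every $\tau$ satisfies the rank condition and admits a constant $C$ such that
\begin{equation}\label{eq:lower}
|\Phi(s)|\ge|s|\,e^{-Cw(s)}\qquad\text{for all } s\in\CC^p .
\end{equation}
\end{lemma}

\begin{proof}
Call a set \emph{definable} if it is given by a first-order formula built from real polynomials and restrictions of analytic functions to compact boxes. These sets form the structure $\R_{\mathrm{an}}$, which is o-minimal and polynomially bounded \citep{vdd1986,vddm1996}. We use two consequences.
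\begin{itemize}
\item[(F1)] In a definable family of subsets of $\R$, the number of connected components is uniformly bounded.
\item[(F2)] A definable function of a real variable $R$ is $O(R^N)$ as $R\to\infty$, for some $N$.
\end{itemize}

Identify $\GM^p$ with $\R^{pL}$; all cubes below are closed and parallel to the axes. Since $k\ge p$, the rank condition holds on an open set of full measure. It suffices to work in a cube $Q$ inside that set. There is then $c>0$ with $|s\cdot\tau|\ge c|s|$ for all $\tau\in Q$ and $s\in\CC^p$.

For $\nu\in\GMC$, $u\in\CC^{\cZ}$ and $\varepsilon\ge0$, let $S(\nu,u,\varepsilon)$ be the set of $\tau\in Q$ for which some $s\in\CC^p$ satisfies
\[
|s|\ge1,\qquad|s\cdot\tau-\nu|\le1,\qquad|P(ue^{s\cdot\tau-\nu})|\le\varepsilon .
\]
We shall eventually take $u=e^\nu$. For now $u$ is a free parameter, so the exponential is evaluated only on a bounded set and the family is definable. For $R\ge1$, call $(\nu,u)$ \emph{$R$-bounded} if $|\nu|\le R$ and $R^{-1}\le|u(z)|\le R$ for all $z$.

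\emph{Step 1: the sets contain no large cube.} Let $\omega(R)$ be the infimum of those $\varepsilon\in[0,1]$ for which some $S(\nu,u,\varepsilon)$, with $(\nu,u)$ $R$-bounded, contains a cube of side $1/R$. Put $\omega(R)=1$ if there is no such $\varepsilon$.

We claim that $\omega(R)>0$. Otherwise there are such parameters and cubes with $\varepsilon\to0$, and along a subsequence the parameters and the cubes converge. The corresponding points $s$ are bounded by $(R+1)/c$. By compactness, the limiting cube lies in $S(\nu,u,0)$ for the limiting parameters. But this set is null by Lemma~\ref{lem:zeros}(i), applied to $ue^{-\nu}$. This proves the claim.

The function $1/\omega$ is definable. By (F2), there are $N>0$ and $R_0\ge1$ with $\omega(R)>R^{-N}$ for $R\ge R_0$. For such $R$ and all $R$-bounded $(\nu,u)$, the set $S_0=S(\nu,u,R^{-N})$ contains no cube of side $1/R$.

\emph{Step 2: the sets have small volume.} Let $e_j$ be the coordinate vectors, and define
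\[
S_j=\{\tau:\tau+[0,1/R]e_j\subset S_{j-1}\},\qquad j=1,\ldots,pL .
\]
By Step 1, $S_{pL}$ is empty. By (F1), a line parallel to $e_j$ meets $S_{j-1}$ in a bounded number of intervals, uniformly in the line and in $(\nu,u,R)$. Each interval loses length at most $1/R$ in passing to $S_j$. Fubini's theorem gives $\operatorname{vol}(S_{j-1}\setminus S_j)\le C/R$, and summing over $j$ gives $\operatorname{vol}(S_0)\le C/R$.

\emph{Step 3: conclusion.} Choose a lattice $\Lambda$ in $\GMC\cong\R^{2L}$ that comes within distance $1$ of every point. For $\nu\in\Lambda$ put
\[
R_\nu=R_0(1+|\nu|)^{2L+1}e^{|\re\nu|}.
\]
Then $(\nu,e^\nu)$ is $R_\nu$-bounded and $\sum_{\nu\in\Lambda}1/R_\nu<\infty$. By the Borel--Cantelli lemma, almost every $\tau\in Q$ belongs to only finitely many of the sets $S(\nu,e^\nu,R_\nu^{-N})$.

Fix such a $\tau$. For large $|s|$, a lattice point $\nu$ within distance $1$ of $s\cdot\tau$ is not among the finitely many exceptions, so $|\Phi(s)|>R_\nu^{-N}$. Because $\tau$ is real, $|\re\nu|\le1+C|\re s|$, and hence $R_\nu\le e^{Cw(s)}$. Since also $|s|\le e^{w(s)}$, we obtain \eqref{eq:lower} for large $|s|$. Near the origin, \eqref{eq:lower} follows from $\Phi(s)=P(s\cdot\tau)+O(|s|^2)$ and the rank condition. On the remaining compact set, it follows for almost every $\tau$ from Lemma~\ref{lem:zeros}(i) with $u=1$.
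\end{proof}

\begin{lemma}\label{lem:inverse}
Suppose that the rank condition and \eqref{eq:lower} hold. For each $x\in\R^p$ there are compactly supported distributions $W_{x,z}$, $z\in\cZ$, such that every locally integrable $\ell$ satisfies
\begin{equation}\label{eq:inverse}
\ell(\cdot+x)-\ell=\sum_{z\in\cZ}W_{x,z}*(\cD\ell)_z .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathscr{R}$ be the ring of entire functions $F$ on $\CC^p$ with $|F|\le e^{Cw}$ for some $C$. By the Paley--Wiener--Schwartz theorem \citep[Theorem 7.3.1]{hormander1983}, the transform $W\mapsto\langle W,e^{s^\top v}\rangle$ is an isomorphism from the convolution ring of compactly supported distributions onto $\mathscr{R}$. Let $\mathscr{I}$ be the ideal of $\mathscr{R}$ generated by the $K$ components of $\Phi$, and $\mathfrak m$ the ideal generated by $s_1,\ldots,s_p$.

We use the division theorem of \citet[Theorem 1]{skoda1972}, with his parameter $\alpha$ equal to $2$. It states the following. Let $F=(F_1,\ldots,F_K)$ and $G$ be entire on $\CC^p$, let $\psi$ be plurisubharmonic, and put $q=\min(p,K-1)$. If $\int|G|^2|F|^{-4q-2}e^{-\psi}<\infty$, then $G=\sum_jF_jH_j$ for entire functions $H_j$ with $\int|H|^2|F|^{-4q}e^{-\psi}<\infty$.

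The rank condition gives $K\ge p+1$, so $q=p$. Take $F=\Phi$, let $G$ be a monomial of degree $2p+1$, and let $\psi$ be a large multiple of $w$. The first integral is finite by \eqref{eq:lower}. Since $|\Phi|\le e^{Cw}$, the conclusion gives $\int|H|^2e^{-Cw}<\infty$ for some $C$. The mean value inequality on unit balls then shows that $H_j\in\mathscr{R}$. Thus $\mathfrak m^{2p+1}\subset\mathscr{I}$.

Next, the identity $e^y=1+y+y^2\int_0^1(1-r)e^{ry}\,dr$ shows that the components of $\Phi(s)-P(s\cdot\tau)$ belong to $\mathfrak m^2$. By the rank condition, each $s_j$ is a linear combination of the components of $P(s\cdot\tau)$. Hence $\mathfrak m\subset\mathscr{I}+\mathfrak m^2$, and iteration gives
\[
\mathfrak m\subset\mathscr{I}+\mathfrak m^{2p+1}=\mathscr{I}.
\]
In particular, $e^{-s^\top x}-1=-s^\top x\int_0^1e^{-rs^\top x}\,dr$ belongs to $\mathscr{I}$. The component $\Phi_z$ is the transform of $d_z=\sum_{z'}P_{zz'}\delta_{\tau(z')}$. So $\delta_{-x}-\delta_0=\sum_zW_{x,z}*d_z$ for some compactly supported $W_{x,z}$. Convolving with $\ell$ gives \eqref{eq:inverse}, because $d_z*\ell=(\cD\ell)_z$.
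\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) The vectors $P\tau_j$ lie in a space of dimension $k<p$, so the rank condition fails.

(b) By Lemmas~\ref{lem:lower} and~\ref{lem:inverse}, for almost every $\tau$ a locally integrable solution of \eqref{eq:null} is invariant under all translations. It is therefore constant, and hence zero.

(c) The first assertion follows from Lemma~\ref{lem:zeros}(ii) and Theorem~\ref{thm:fixed}(a), since the rank condition holds for almost every $\tau$.

For the second we may assume the rank condition, as otherwise identification already fails in the linear model. Then $t\mapsto P(t\cdot\tau)$ is a bijection from $\R^p$ to $P\GM$. It maps the subspace $E=\{t\in\R^p:t\cdot\tau\in\Alg\}$ onto $P\Alg\ne\{0\}$. Since $\Alg^{\CC}$ is closed under products and exponentials, we can consider the map
\[
\Alg^{\CC}\times E^{\CC}\to P\Alg^{\CC},\qquad(y,s)\mapsto P(ye^{s\cdot\tau}).
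\]
It vanishes at $(1,0)$, and its derivative in $s$ is invertible there. By the implicit function theorem, for $y$ near $1$ it has a zero $s(y)$, with $s(y)\to0$ as $y\to1$. By simultaneous Diophantine approximation along a line in $E$, there are $t_n\in E$ with $|t_n|\to\infty$ and $y_n=e^{it_n\cdot\tau}\to1$. For large $n$, the points $it_n+s(y_n)$ are nonzero zeros of $\Phi$, and their real parts tend to $0$. The second family in \eqref{eq:families} then gives nonconstant integrable solutions of growth $O(e^{a|v|})$.

(d) Again assume the rank condition. The space $\GY$ consists of the functions constant on the blocks of a partition of $\cZ$. So $t$ is resonant exactly when $t\cdot\tau\in\GY+2\pi\mathbb{Z}^{\cZ}$. Since $t\mapsto P(t\cdot\tau)$ is a bijection onto $P\GM$, a nonzero resonant point exists exactly when $\GM\setminus\GY$ contains an integer-valued function. In that case Theorem~\ref{thm:fixed}(a) applies.

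Otherwise, consider the subgroup of $\R^p$ generated by the differences $\tau(z)-\tau(z')$ within blocks. No nontrivial character of $\R^p$ equals $1$ on it, so it is dense. A solution of $\cD\ell=0$ is invariant under this subgroup. By continuity of translation in $L^1_{\mathrm{loc}}$, it is constant.
\end{proof}

By \eqref{eq:theta}, each positive statement in Theorem~\ref{thm:main} also identifies all natural direct and indirect effects. In case (b), moreover, the correction for confounding does not rely on the tails of the mediators. Equation \eqref{eq:cf} gives $\cD\lambda=P\mu$. If $\lambda$ is locally integrable, \eqref{eq:inverse} therefore recovers its increments on a bounded set from the observed regressions on a larger bounded set.

\subsection{Estimation}

The difference between cases (b) and (c) has a large effect on estimation. Suppose that we have $n$ independent observations and that $V\sim N(0,\Sigma)$, with $\Sigma$ unknown and nonsingular. Suppose also that $\E(Y^4)$ and $\E\{h(U)^2\}$ are finite. Let $\varphi_\Sigma$ be the density of $V$, and define
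\[
\Gamma_z(x)=\E\{\mu_z(x+V)\}=\E\bigg\{Y\frac{\varphi_\Sigma(M-x)}{\varphi_\Sigma(M-\tau(z))}\,\bigg|\,Z=z\bigg\},\qquad
\bar\lambda(x)=\E\{\lambda(x+V)\}.
\]
These Gaussian convolutions are smooth even if $g$ and $h$ are not. By \eqref{eq:theta} and \eqref{eq:cf},
\begin{equation}\label{eq:smooth}
\cD\bar\lambda=P\Gamma,\qquad\bar\lambda(0)=0,\qquad
\theta(z,z^*)=\Gamma_z(\tau(z^*))-\bar\lambda(\tau(z^*)-\tau(z)).
\end{equation}
The first term in $\theta$ is the usual mediation formula, and the second corrects it for confounding.

Let $\hat\tau$ be the arm means of $M$ and $\hat\Sigma$ the pooled covariance matrix. Substitute them into the sample analogue of $\Gamma_z$ to obtain $\hat\Gamma_z$, and define $\hat{\cD}$ using $\hat\tau$. For a positive integer $N$, let $\|F\|_N$ be the largest absolute value, on the ball of radius $N$, of any derivative of order at most $N$ of any component of $F$. Among polynomials with rational coefficients and no constant term, choose $\hat\lambda$ to come within $n^{-1/2}$ of the infimum of
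\[
\mathcal{J}(\ell)=\|\hat{\cD}\ell-P\hat\Gamma\|_N+n^{-1/2}\|\ell\|_{2N}.
\]
Taking the first such polynomial in a fixed enumeration makes the choice measurable. The estimator is
\[
\hat\theta(z,z^*)=\hat\Gamma_z(\hat\tau(z^*))-\hat\lambda(\hat\tau(z^*)-\hat\tau(z)).
\]

\begin{theorem}\label{thm:rate}
Under the assumptions of this subsection, the following hold for almost every $\tau$, with the law of $(Z,M)$ fixed.
\begin{enumerate}
\item[(i)] In case (b), for every sufficiently large fixed $N$ and all $z,z^*$,
\[
\hat\theta(z,z^*)-\theta(z,z^*)=O_p(n^{-1/2}).
\]
This is uniform over SEMs with a common bound on $\E(Y^4)$ and $\E\{h(U)^2\}$.
\item[(ii)] In case (c), there are arms $z,z^*$ and a constant $C$ such that
\[
\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup\ \Pr\big\{|\tilde\theta-\theta(z,z^*)|>e^{-C\sqrt{\log n}}\big\}\ge\tfrac12 .
\]
The infimum is over all estimators, and the supremum is over SEMs with $|g|\le1$, $|h|\le1$ and standard normal $\eta$.
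\end{enumerate}
\end{theorem}

\begin{proof}
(i) The estimators $\hat\tau$ and $\hat\Sigma$ are root-$n$ consistent. At the true $(\tau,\Sigma)$, each $x$-derivative of the summand in $\hat\Gamma_z(x)$ is bounded on the ball by $C|Y|e^{C|V|}$, which is square integrable. The estimation error is thus $O_p(n^{-1/2})$ in each $L^2$ Sobolev norm on the ball. By Sobolev embedding, the same holds in $\|\cdot\|_N$. For any $\varepsilon>0$, a further derivative in $(\tau,\Sigma)$ is bounded by $C|Y|e^{\varepsilon|V|^2}$ on a small enough neighborhood of the true value. This bound is integrable for small $\varepsilon$. The mean value theorem now gives
\[
\|\hat\Gamma-\Gamma\|_N=O_p(n^{-1/2}).
\]

Take $N>\max_z|\tau(z)|$. With probability tending to one, every smooth $\ell$ satisfies
\begin{equation}\label{eq:perturb}
\|\hat{\cD}\ell-\cD\ell\|_N\le C|\hat\tau-\tau|\,\|\ell\|_{2N}.
\end{equation}
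Together with \eqref{eq:smooth}, this gives $\mathcal{J}(\bar\lambda)=O_p(n^{-1/2})$. The admissible polynomials approximate $\bar\lambda$ in $\|\cdot\|_{2N}$, so $\mathcal{J}(\hat\lambda)=O_p(n^{-1/2})$ as well. In particular, $\|\hat\lambda\|_{2N}=O_p(1)$. A second use of \eqref{eq:perturb} gives
\[
\|\cD(\hat\lambda-\bar\lambda)\|_N=O_p(n^{-1/2}).
\]
Put $x=\tau(z^*)-\tau(z)$, and let $N$ also exceed the orders and support radii of the finitely many distributions that Lemma~\ref{lem:inverse} provides for these $x$. Evaluating \eqref{eq:inverse} at the origin gives $|\ell(x)-\ell(0)|\le C\|\cD\ell\|_N$ for smooth $\ell$. Hence $\hat\lambda(x)-\bar\lambda(x)=O_p(n^{-1/2})$.

The gradients of $\hat\lambda$ and $\hat\Gamma_z$ are $O_p(1)$ on the relevant balls. Replacing $\tau$ by $\hat\tau$ in their arguments therefore adds $O_p(n^{-1/2})$, and \eqref{eq:smooth} proves the claim. The outcome equation enters these bounds only through $\E(Y^4)$ and $\|\bar\lambda\|_{2N}\le C[\E\{h(U)^2\}]^{1/2}$, which gives uniformity.

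(ii) The proof of Theorem~\ref{thm:main}(c) gives $s\ne0$ with $\Phi(s)=0$. By Lemma~\ref{lem:zeros}(ii), $a=|\re s|>0$ for almost every $\tau$. The rank condition then shows that $e^{s\cdot\tau}$ is nonconstant. Since $\E(e^{-s^\top V})\ne0$, we can choose $z$, $z^*$ and $\kappa$ so that \eqref{eq:change} equals $1$. Put $\ell(v)=\re(\kappa e^{-s^\top v})$.

Take $U=V$, $\epsilon=0$ and an independent standard normal $\eta$. We compare the SEM with $g=h=0$ to the SEM with
\[
g(z,m)=b\,\{1(|m|\le R)\,\ell(m-\tau(z))-c_R\},\qquad
h(u)=-b\,\{1(|u|\le R)\,\ell(u)-c_R\}.
\]
Here $c_R=\E\{1(|V|\le R)\ell(V)\}$ and $b=ce^{-aR}$. A small $c>0$, not depending on $R$, ensures that $|g|\le1$ and $|h|\le1$. The two SEMs produce the same observation whenever $|V|\le R-\max_z|\tau(z)|$. If $R$ is a large multiple of $\sqrt{\log n}$, the two samples therefore coincide with probability tending to one. By dominated convergence, their values of $\theta(z,z^*)$ differ by $b\{1+o(1)\}$. For large $n$, no estimator can be within $b/3$ of both values on the same sample. This proves the bound.
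\end{proof}

\section{Examples}

This section applies the theorems to three families of designs. The conclusions are analytic, and no simulations are involved.

\subsection{Treatments with at least three levels}

Take a full factorial design in which each treatment has at least three numerical levels. Suppose that the members of $\GY$ are affine in each treatment separately. If $|\alpha+\beta x|=1$ at three distinct real points $x$, then $\beta=0$. So every member of $\GYC$ of modulus one is constant. By Theorem~\ref{thm:fixed}(b), natural effects are identifiable in $\Spol$ for \emph{every} $\tau$ satisfying the rank condition. For $p=1$ this is just $g_M\notin\GY$, the requirement of the linear theory.

Both simulation designs of \citet{li2020} are of this type and satisfy Condition~\ref{cond:indep}. In the first, $\cZ=\{1,2,3\}^3$ and
\[
\GY=\operatorname{span}\{1,z_1,z_2,z_3,z_1z_2,z_1z_3\},\qquad\GM=\GY+\operatorname{span}\{z_2z_3\}.
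\]
The single omitted product, used there to identify one slope, identifies the natural effects when all six outcome coefficients are unknown functions of $M$ of polynomial growth. Since $k=p=1$ and $\Alg=\R^{\cZ}\not\subset\GM$, the design falls under case (b). The six functions themselves are thus identifiable for almost every $\tau$, with no growth restriction. The null set cannot be removed from this last statement: the mediator regression used in those simulations is integer-valued, so $t=2\pi$ is resonant.

\subsection{Binary treatments}

Take a full factorial design with $J\ge2$ binary treatments, leave $g_M$ unrestricted, and let
\[
g(z,m)=f_0(m)+z_1f_1(m)+\cdots+z_Jf_J(m).
\]
Then $k=2^J-J-1$ and $\GY\ne\Alg=\GM$. For almost every $\tau$, the surface is identifiable in $\Spol$ if and only if $p\le2^J-J-1$. Two treatments and one mediator give case (c): the effects are identifiable, but with normal errors they cannot all be estimated uniformly at a polynomial rate. A third treatment gives the root-$n$ rate for up to three mediators.

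\subsection{An excluded treatment}

Take a full factorial design with two treatments and one mediator. Let $\GY$ consist of all functions of $z_1$, and let $\GM=\GY+\operatorname{span}\{z_2\}$ with $z_2$ binary. This is the exceptional part of case (d). The excluded treatment shifts the mediator by a fixed amount, so it cannot reveal a component of $g$ that has this shift as a period. Theorem~\ref{thm:main} shows that, under polynomial growth and $k\ge p$, periodicity of this kind is the only obstruction that affects more than a null set of mediator regressions.

\section{Conclusion}

In this article, we have extended identification by multiple treatments from a single linear coefficient to a nonparametric response surface in several mediators. Under mean independence, we found the exact condition for identification and showed that it permits only finitely many parameters. Under independent mediator errors, we classified all nested pairs of treatment spaces containing the constants. Apart from one boundary case, the linear order condition identifies surfaces of polynomial growth for almost every mediator regression. One additional dimension always removes the growth restriction and, with normal errors, gives root-$n$ estimation of the natural effects.

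The results have limits. The confounder enters the outcome additively, and the rates are proved only for normal mediator errors. Our proof gives no numerical value for the tuning integer $N$, and we have not derived a limiting distribution for the estimator. Confidence intervals that remain valid near the exceptional mediator regressions are left for future work.

\end{document}
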